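# Continual Low-rank Factorization of Adaptive Streams With Differential Privacy, Near-linear Space and Near-optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider rank-$k$ factorization of an $m\times n$ matrix under turnstile updates. A factorization is published after each of $T$ rounds, and later updates may depend on earlier outputs. Both accuracy and privacy must hold against such adaptive streams, and privacy must hide a change of unit Frobenius norm. Accuracy assumes a known bound on the norm of the matrix. Space is counted in real-valued words, and $\widetilde O$ hides polylogarithmic factors in all parameters, including $T$.

1. We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm with multiplicative error $1+\alpha$, additive error $\widetilde O(\sqrt{k(m+n)}/\varepsilon)$ and space $\widetilde O((m+n)k/\alpha+k^2/\alpha^6)$. Up to polylogarithmic factors:

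   (a) For $\delta\le\varepsilon/100$, the additive error is optimal even for one release with unlimited memory.

   (b) If $m+n\ge k/\alpha^5$ and $k/\alpha\ll\min\{m,n\}$, the space is optimal even for one release without privacy or adaptivity.

2. For any finite, succinctly indexed family $\mathcal K$ of matrices, we privately maintain a $(1+\alpha)$-approximate best fit with additive error $\widetilde O(\sqrt{\log|\mathcal K|}/\varepsilon)$ in space $\widetilde O(\log|\mathcal K|/\alpha^2)$. This algorithm enumerates $\mathcal K$.

3. If neighboring streams differ in one round, we achieve $\delta=0$ in polynomial time, with space $\widetilde O((m+n)k/\alpha^2)$ and additive error $\widetilde O((m+n)k/(\alpha\varepsilon))$.

The main tool is a binary tree mechanism whose nodes are merged fractionally.

## 1 Introduction

Low-rank factorizations are often computed in order to influence the data they describe. A recommendation system publishes a model, and its users respond to that model.

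Consider the career graph of Upadhyay [23], whose edge weights record how people move between employers. One person contributes to many edges, and the weights change in arbitrary order. This led him to study factorization in the turnstile model under a privacy level, $\mathsf{Priv}_2$, that hides any change of unit Frobenius norm. If the factorization is used to recommend jobs, then the next updates to the graph depend on the last output.

**Factorization and privacy.** The question behind [23] and its extended version [24] is whether privacy has a price. Can one algorithm have both the space of a non-private streaming algorithm and the error of a private algorithm that stores the matrix? Those papers add noise to random sketches, and [24] also treats continual release. Their analyses need the stream to be independent of the sketching matrices.

**Factorization under feedback.** Feedback removes this independence, and adaptive inputs can defeat a fixed linear sketch [14]. Privacy is at stake as well as accuracy. A sketch with $s$ rows that preserves a typical matrix stretches some matrix by a factor of about $\sqrt{mn/s}$. Noise calibrated to the typical case does not hide that matrix.

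One could instead perturb every entry before sketching. That noise has Frobenius norm about $\sqrt{mn}/\varepsilon$, which then enters the relative-error guarantee.

We show that private factorization under feedback costs only polylogarithmic factors, apart from a space term that is independent of $m$ and $n$.

### 1.1 Problem Description

There are $T$ rounds. In round $\tau$, a generator sends a *batch* $U_\tau\in\mathbb R^{m\times n}$ as a sequence of additive updates to entries. The curator reads these updates once and publishes an output. The generator is computationally unbounded and sees all earlier outputs, but not the curator's memory.

Write $A_\tau=U_1+\dots+U_\tau$ and $N=m+n$. We use $\|\cdot\|$ for the Frobenius or Euclidean norm, and $[A]_k$ for a best rank-$k$ approximation of $A$.

**Problem 1** (adaptive $(\alpha,\beta,\gamma,k)$-LRF). Given $\Gamma\ge2$, output in each round the singular value decomposition of a matrix $B_\tau$ of rank at most $k$. For every generator that keeps $\|A_\tau\|\le\Gamma$, with probability at least $1-\beta$,
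$$\|A_\tau-B_\tau\|\le(1+\alpha)\|A_\tau-[A_\tau]_k\|+\gamma\qquad\text{for all }\tau\le T.$$

**Granularity of privacy.** We use the adaptive game of Jain et al. [16] with a broader notion of neighbors.

**Definition 1.** In each round, an adversary who has seen the earlier outputs chooses a pair $(U_\tau^0,U^1_\tau)$. The differences $E_\tau=U_\tau^1-U_\tau^0$ must always satisfy
$$\Big\|\sum_\tau c_\tau E_\tau\Big\|\le1\qquad\text{for all }c\in[-1,1]^T.\tag{1}$$
In world $b\in\{0,1\}$ the curator receives $U_\tau^b$. The curator is *$(\varepsilon,\delta)$-private* if $\Pr_b[\mathcal O]\le e^\varepsilon\Pr_{1-b}[\mathcal O]+\delta$ for every adversary, both values of $b$, and every event $\mathcal O$ about the adversary's view.

Condition (1) covers a change of unit norm in one batch, and any changes with $\sum_\tau\|E_\tau\|\le1$. It also covers two $\mathsf{Priv}_2$-neighbors streamed entry by entry in a common order, with an output after each entry. Our privacy guarantees do not assume the bound $\Gamma$.

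### 1.2 Our Contributions and Technical Overview

**1. Near-optimal space and error.**

**Theorem** (informal statement of Theorem 10). There is a polynomial-time $(\varepsilon,\delta)$-private algorithm for Problem 1 with $\gamma=\widetilde O(\sqrt{kN}/\varepsilon)$ and space $\widetilde O(Nk/\alpha+k^2/\alpha^6)$.

The binary tree mechanism [3, 6] writes the current matrix as a sum of $H\approx\log T$ pieces. Each piece can be read with a sketch that the generator has never seen. However, the sketching error scales with the norm of the piece, and large pieces can nearly cancel.

We remove the cancellation as follows. Let $R$ be a piece, let $W$ be the sum of the younger pieces, and let $\theta=1/(2H)$. We privately test whether moving $\theta W$ into $R$ would shrink $R$ noticeably, and we make the move if so. Each piece can shrink only polylogarithmically often. When no move helps, the identity
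$$\|R+\theta W\|^2=(1-\theta)\|R\|^2+\theta\|R+W\|^2-\theta(1-\theta)\|W\|^2\tag{2}$$
bounds $\|R\|$ and $\|W\|$ in terms of $\|R+W\|$. It loses only a factor $1-\theta$ on $\|W\|^2$, so the loss over all levels is constant.

Meanwhile, every batch is divided among the pieces with nonnegative weights that sum to one. The moves therefore never amplify anyone's data.

This gives a private estimate whose error scales with the norm of the tracked matrix. We subtract the current approximation and repeat, until the error scales with the rank-$k$ residual. We obtain row and column spaces of dimension $O(k/\alpha)$, and a second tree estimates the small core matrix between them.

**2. Arbitrary families.** The same tree fits any finite, succinctly indexed family by enumeration (Theorem 13). Examples are nonnegative factorizations, clusterings and sparse matrices whose parameters lie on a grid.

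**3. Pure privacy.** No sketch is reused after it has produced an informative answer. This lets us make each sketch purely private separately, and gives $\delta=0$ when neighbors differ in one round (Theorem 14).

#### 1.2.1 Comparison with Previous Works

The bounds quoted from [24] assume $m\le n$ and $k\ge1/\alpha$. Polylogarithmic factors are omitted.

| | Hidden change | Adaptive | Additive error | Space |
|---|---|---|---|---|
| Boutsidis et al. [2] | none | no | $0$ | $Nk/\alpha+\mathrm{poly}(k/\alpha)$ |
| Upadhyay [24] | unit rank-one | no | $(\sqrt{mk/\alpha}+\sqrt{nk})/\varepsilon$ | $Nk/\alpha$ |
| Upadhyay [24] | unit Frobenius | no | $(\sqrt{mk}/\alpha+\sqrt{nk})/\varepsilon$ | $mk/\alpha^2+nk/\alpha$ |
| Tree mechanism on all entries [3, 6, 16], then truncation | unit Frobenius | yes | $\sqrt{kN}/\varepsilon$ | $mn$ |
| Theorem 10 | unit Frobenius | yes | $\sqrt{kN}/\varepsilon$ | $Nk/\alpha+k^2/\alpha^6$ |

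The closest techniques come from two recent papers.

Gribelyuk, Lin, Woodruff, Yu and Zhou [8] estimate the second moment of an adaptive turnstile stream in polylogarithmic space, without privacy (see also [9]). We take two ideas from them: a hierarchy of sketches started in mid-stream, and corrections that shrink an old piece using younger ones. Their corrections have data-dependent step sizes of either sign, so they do not directly bound the influence of one update.

Cohen, Gribelyuk, Manurangsi and Stemmer [5] combine this hierarchy with private threshold tests. They obtain private and robust estimates of scalar statistics, such as norms. Their corrections move all of $W$ and lose a constant factor per level. This leads to $\omega(1)$ multiplicative error, with additive error and space overhead that are subpolynomial in the dimension.

Our fractional move controls both the influence of an update and the loss per level. We know of no published sublinear-space algorithm for Problem 1 under Definition 1.

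### 1.3 Related Work

Streaming low-rank approximation goes back to Clarkson and Woodruff [4]. Finding two subspaces and then a core follows [2, 23].

We also use sketch switching [1], the sparse vector technique [7], and an iteration in the style of singular value projection [15]. Our "push" step resembles iterative database construction [10]. The composition argument is related to privacy filters [21] and concurrent composition [18]; we prove the form we need. Mixing with a uniform output to remove $\delta$ is a known device (see [17]).

**Organization of the paper.** Section 3 constructs the tree. Sections 4–6 prove the three results. Section 7 recalls the lower bounds. Appendix A improves the update time.

## 2 Notations, Preliminaries, and Known Results

Throughout, $\alpha,\varepsilon\in(0,1]$, $\beta,\delta\in(0,1/2]$ and $k\le\min\{m,n\}$. We write $\|\cdot\|_2$ for the spectral norm, $\sigma_i$ for singular values, $S^*$ for an adjoint, and $\Pi_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$.

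As in [23], a word holds a real number, and arithmetic, noise sampling and singular value decompositions are exact. Stored random seeds count toward the space.

**Fact 2** ([4, Theorem 2.2]). There is a constant $C$ with the following property. Let $S:\mathbb R^{m\times n}\to\mathbb R^s$, with $s\ge C\zeta^{-2}\log(1/p)$, have uniform $\pm1/\sqrt s$ entries that are at least $C\log(1/p)$-wise independent. Then for fixed $X,Y$, with probability at least $1-p$,
$$|\langle SX,SY\rangle-\langle X,Y\rangle|\le\zeta\|X\|\|Y\|.$$

We call $S$ a *$(\zeta,p)$-sketch*, and say that it *preserves* $(X,Y)$ when this inequality holds. An $r$-wise independent $S$ has a seed of $O(r)$ words.

**Fact 3** ([11, Theorems 9.2 and 10.6], with Markov's inequality). Given $K\ge2$ and access to the entries of $Y\in\mathbb R^{m\times n}$, subspace iteration finds a factored matrix $M$ of rank at most $2K$ such that $\|Y-M\|_2\le2\sigma_{K+1}(Y)$ with probability at least $1-p$. It uses $O(NK)$ words and time polynomial in $N$ and $\log(1/p)$. If $2K>\min\{m,n\}$, we take $M=Y$.

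**Lemma 4.** Let $B$ be a nearest point to $M$ in a closed set $\mathcal K$. Suppose $|\langle M-A,B_1-B_2\rangle|\le u\|B_1-B_2\|$ for all $B_1,B_2\in\mathcal K$. Then $\|A-B\|\le\operatorname{dist}(A,\mathcal K)+2u$.

*Proof.* Let $B'\in\mathcal K$ be nearest to $A$. Expanding $\|M-B\|^2\le\|M-B'\|^2$ gives
$$\|A-B\|^2-\|A-B'\|^2\le2\langle M-A,B-B'\rangle\le2u\,(\|A-B\|+\|A-B'\|).$$
Dividing by the last factor proves the claim. ∎

## 3 A Private Tracker for Adaptive Streams

A *tracker* receives one batch in each of fewer than $2^H$ *steps*. Let $X$ be the sum of its batches so far. The tracker has an accuracy parameter $\eta\in(0,1]$, a norm bound $\Gamma'\ge2$, and one of two modes.

- In **snapshot mode**, a finite set $\mathcal Y$ of unit-norm matrices is fixed in advance. The tracker estimates $X$ in the seminorm $\|X\|_{\mathcal Y}=\max_{Y\in\mathcal Y}|\langle Y,X\rangle|$. We put $D=\ln(2|\mathcal Y|)$ and $d=1$.
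- In **projection mode**, each step comes with an adaptively chosen subspace $\mathcal V\subseteq\mathbb R^{m\times n}$ of dimension at most $d$. The caller provides access to an orthonormal basis, and the tracker estimates $\Pi_{\mathcal V}X$.

**Parameters.** Let $\theta=1/(2H)$ and $\xi=\eta/(18\sqrt H)$. In snapshot mode let $\zeta=\theta/64$ and $\kappa=32H$. In projection mode let $\zeta=\min\{\theta/64,\xi/\sqrt d\}$ and $\kappa=32H+\xi^{-2}$. Set
$$L=2+\lceil\kappa\ln(2^H\Gamma')\rceil,\qquad J=6\cdot2^HH^2L,\qquad p=\frac{\beta\delta}{100J^2d},$$
$$\rho=\frac{80\sqrt{HL}\,\ln(2/\delta)}{\varepsilon},\qquad \varphi=4\rho\sqrt d\,\ln(2/p).$$

**Pieces.** The tracker represents $X=Z+R_0+\dots+R_{H-1}$. The pieces $R_h$ are held only through sketches. Put $W_h=Z+\sum_{g<h}R_g$. Level $h$ is *active* at step $t$ if bit $h$ of $t$ is one. An inactive level has $R_h=0$.

**Readings.** A sketch $S$ at level $h$ is used in exactly one of two ways.

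- A *release* is read once. It outputs $S$ and $z=SR_h+\mathbf g$, where $\mathbf g\sim\mathcal N(0,\rho^2\mathbb I)$.
- A *monitor* draws $w_0\sim\mathrm{Lap}(\rho)$ once. At each reading it evaluates a statistic $f$ and draws a fresh $w\sim\mathrm{Lap}(\rho)$. It *fires* if $f+w\ge3\varphi+w_0$, and is *quiet* otherwise. Once it fires, it is replaced by an unused monitor of the same kind.

There are two kinds of monitors, with statistics
$$f_{\rm merge}=(1-\theta/8)\|SR_h\|-\|S(R_h+\theta W_h)\|,\qquad f_{\rm push}=\|\Pi_{\mathcal V}S^*SR_h\|-4\xi\|SR_h\|.$$
The *transcript* consists of the outputs of all readings.

> **Initialization.** Set $Z$ and all pieces to zero. Give every level a *pool* of independent sketches: $L$ merge monitors, $L$ releases and, in projection mode, $L$ push monitors. Releases in snapshot mode are $(\xi,p/|\mathcal Y|)$-sketches. All others are $(\zeta,p)$-sketches. For each $S$ in the pool of level $h$, maintain $SR_h$ and $SW_h$. If a pool lacks a needed sketch, halt.
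>
> **Update rule.** Suppose batch $U$ arrives at step $t$.
>
> 1. *Carry.* Let $h$ be the position of the lowest nonzero bit of $t$. Set $R_h\leftarrow W_h+U$. Set $Z$ and all $R_g$ with $g<h$ to zero. Give these lower levels new pools.
> 2. *Merge.* Read the merge monitors of the active levels in turn. If the monitor of level $h$ fires, set $R_h\leftarrow R_h+\theta W_h$, multiply every $R_g$ with $g<h$ by $1-\theta$, and restart the sweep. Stop after a sweep in which all are quiet.
> 3. *Push* (projection mode only). For each active level $h$, read its push monitor repeatedly until it is quiet. After each firing, read a new release, let $Y=\Pi_{\mathcal V}S^*z$, and set $R_h\leftarrow R_h-Y$ and $Z\leftarrow Z+Y$.
>
> **Computing the estimate.** In projection mode, return $Z$.
>
> In snapshot mode, read a new release after every carry or merge into level $h$, and set $\widehat R_h=S^*z$. Whenever $R_h$ is scaled or set to zero, do the same to $\widehat R_h$. Return $\widehat X=\sum_h\widehat R_h$, with each term stored as a seed, a vector $z$ and a scalar.

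**Figure 1:** The tracker.

**Theorem 5.** The tracker has the following properties.

1. Against a generator that sees the transcript, the following holds with probability at least $1-\beta$. At every step up to which $\|X\|\le\Gamma'$ has held, the tracker has not halted and, according to the mode,
$$\|\widehat X-X\|_{\mathcal Y}\le\eta\|X\|+\widetilde O\Big(\frac{\sqrt D}{\varepsilon}\Big)\quad\text{or}\quad\|Z-\Pi_{\mathcal V}X\|\le\eta\|X\|+\widetilde O\Big(\frac{\sqrt d}{\eta\varepsilon}\Big).$$
2. Run one or two trackers on a fixed schedule of steps. Suppose each tracker receives every private batch once, with at most one per step. Suppose all other summands of their batches, and all subspaces, are computed from earlier transcripts and independent coins. Then the joint transcript is $(\varepsilon,\delta)$-private.
3. The space is $\widetilde O(D/\eta^2)$ in snapshot mode and $\widetilde O(d/\eta^4)$ in projection mode. A step takes time polynomial in $N$ and the space.

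We first check Part 3. The pair $(R_h,W_h)$ changes as follows.

| Operation | Below level $h$ | At level $h$ | Above level $h$ |
|---|---|---|---|
| Carry | $(R_h,W_h+U)$ | $(W_h+U,0)$ | $(0,0)$, new pool |
| Merge | unchanged | $(R_h+\theta W_h,(1-\theta)W_h)$ | both scaled by $1-\theta$ |
| Push | unchanged | $(R_h-Y,W_h+Y)$ | $(R_h,W_h+Y)$ |

Here we used that $Z=0$ during merges. Each change can be applied to $(SR_h,SW_h)$, because $SU$ is accumulated from the stream and $Y$ is explicit in the basis of $\mathcal V$. In particular, a new pool needs no earlier data. At most $3HL$ pool sketches exist at a time, so Fact 2 gives Part 3.

Call the lifetime of a pool a *period* of its level. In any run, whatever the monitors answer, there are at most $J$ sketches and at most $J$ readings. Indeed, there are fewer than $2^H$ periods. Also, each firing uses up a monitor, so a step has at most $6H^2L$ readings.

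The *test matrices* of a reading are the elements of $\mathcal Y$ for a snapshot release, and the basis of $\mathcal V$ for a reading in the push phase. A merge monitor has none. A reading of $S$ is *good for* $(X_1,X_2)$ if $S$ preserves $(X_i,X_i)$, $(Y,X_i)$ and $(Y,Y)$ for $i=1,2$ and all its test matrices $Y$.

**Lemma 6.** Attach to each reading two matrices determined by the generator's coins and the earlier transcript. With probability at least $1-\beta\delta/20$, every reading is good for its two matrices.

*Proof.* For fixed matrices, a reading fails to be good with probability at most $5dp$. Choose one sketch $S$ and fix all other randomness.

If $S$ is a release, nothing in the transcript before its only reading depends on $S$.

If $S$ is a monitor, consider the run in which it is forced to be quiet. The attached matrices and test matrices in that run do not depend on $S$. The real run has the same matrices at every reading of $S$, including the reading at which it fires.

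In both cases $S$ has a bad reading with probability at most $5Jdp$. A union bound over the sketches gives $5J^2dp=\beta\delta/20$. ∎

### 3.1 Proof of Part 1 of Theorem 5

Apply Lemma 6 to $(R_h,R_h+\theta W_h)$. A good reading has $\|SY\|\le2$ for all its test matrices. By the Laplace and Gaussian tail bounds, with probability at least $1-\beta$ all readings are good and:

- every monitor reading has $|w-w_0|\le\varphi$;
- every projection release has $\|\Pi_{\mathcal V}S^*\mathbf g\|\le\varphi$;
- every snapshot release has $\|S^*\mathbf g\|_{\mathcal Y}\le\nu_0:=2\rho\sqrt{2\ln(2|\mathcal Y|/p)}$.

Assume this event. A monitor that fires then has $f\ge2\varphi$, and a quiet one has $f\le4\varphi$. In the push phase, summing squared errors over the basis gives
$$\|\Pi_{\mathcal V}S^*SR_h-\Pi_{\mathcal V}R_h\|\le\zeta\sqrt d\,\|R_h\|\le\xi\|R_h\|.\tag{3}$$

**Lemma 7.** The norm of a piece does not increase while its level is active. No pool runs out while $\|X\|\le\Gamma'$.

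*Proof.* Write $R=R_h$, $W=W_h$ and $r=\|R\|$. If a merge monitor fires, then
$$(1-\zeta)\|R+\theta W\|\le(1-\theta/8)(1+\zeta)r-2\varphi.$$
Hence $r\ge\varphi\ge1$. Since $\frac{1+\zeta}{1-\zeta}\le1+\theta/16$, we also get $\|R+\theta W\|\le(1-\theta/16)r$.

If a push monitor fires, then (3) and $\|SR\|\ge3r/4$ give $\|\Pi_{\mathcal V}R\|\ge2(\xi r+\varphi)$. In particular $r\ge1$. The released $Y\in\mathcal V$ satisfies $\|Y-\Pi_{\mathcal V}R\|\le\xi r+\varphi$. Therefore
$$\|R-Y\|^2=r^2-\|\Pi_{\mathcal V}R\|^2+\|\Pi_{\mathcal V}R-Y\|^2\le(1-3\xi^2)r^2.$$

So each firing at level $h$ requires $r\ge1$ and multiplies $r$ by at most $e^{-1/\kappa}$. The only other change to an active piece is scaling by $1-\theta$.

When level $h$ becomes active, $R_h=X-\sum_{g>h}R_g$. By downward induction on $h$, we have $\|R_h\|\le2^{H-1-h}\Gamma'$. A level becomes active once per period, so it has at most $1+\kappa\ln(2^H\Gamma')\le L-1$ firings in that period. Thus $L$ sketches of each kind suffice. ∎

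**Lemma 8** (no cancellation). At the end of every step,
$$\sum_h\|R_h\|\le3\sqrt H\,\|X\|+46H^2\varphi.$$

*Proof.* Pushes only shrink pieces, so it suffices to consider the end of the merge phase. At that time all active levels are quiet. For such a level, in the notation above,
$$\|R+\theta W\|\ge\frac{(1-\theta/8)(1-\zeta)}{1+\zeta}\,r-4\varphi\ge(1-\theta/4)r-4\varphi.$$
For nonnegative numbers, $a\ge b-c$ implies $a^2\ge b^2-2bc$. Hence
$$\|R+\theta W\|^2\ge(1-\theta/2)r^2-8\varphi r\ge(1-3\theta/4)r^2-64\varphi^2/\theta.$$
Substitute this in (2) and divide by $\theta$. Since $W_{h+1}=R_h+W_h$,
$$\|W_{h+1}\|^2\ge\tfrac14\|R_h\|^2+(1-\theta)\|W_h\|^2-256H^2\varphi^2.$$
This also holds at inactive levels, where $R_h=0$. Now $W_0=0$, $W_H=X$ and $(1-\theta)^H\ge1/2$. Unrolling the inequality gives
$$\sum_h\|R_h\|^2\le8\|X\|^2+2048H^3\varphi^2.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

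In snapshot mode, $\|\widehat R_h-R_h\|_{\mathcal Y}\le\xi\|R_h\|+\nu_0$ holds at each release and is preserved by scaling. Summing over $h$ and using Lemma 8 gives the first bound of Part 1.

In projection mode, the last push reading at each active level is quiet. By (3) and $\|SR_h\|\le\frac54\|R_h\|$, this gives $\|\Pi_{\mathcal V}R_h\|\le6\xi\|R_h\|+4\varphi$. Pushes at other levels do not change $R_h$. Since $Z\in\mathcal V$,
$$\|Z-\Pi_{\mathcal V}X\|\le\sum_h\|\Pi_{\mathcal V}R_h\|\le\eta\|X\|+O(H^2\varphi).$$
Here $\varphi=\widetilde O(\sqrt d/(\eta\varepsilon))$, which gives the second bound. ∎

### 3.2 Proof of Part 2 of Theorem 5

Let $\omega$ consist of all sketching matrices, the adversary's coins, and the independent coins in the statement. It has the same law in both worlds. The Laplace and Gaussian noise is not part of $\omega$.

Given $\omega$, a transcript determines the batches, the operations and the pieces in *both* worlds. We fix $b$, run world $b$, and bound the privacy loss of the transcript. Index the differences $E_t$ by the steps of the tracker in question, with $E_t=0$ at steps without a private batch.

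For a period $\mathcal P$, let
$$\mu_{\mathcal P}=\max_{|c_t|\le1}\Big\|\sum_{t\in\mathcal P}c_tE_t\Big\|.$$

**Lemma 9.** For every transcript, during a period $\mathcal P$ of level $h$, the values of $R_h$ in the two worlds differ by at most $\mu_{\mathcal P}$ in norm. The same holds for $R_h+\theta W_h$. Moreover, $\sum_{\mathcal P}\mu_{\mathcal P}^2\le1$, where the sum is over the periods of one level.

*Proof.* Pushed matrices and non-private summands are equal in the two worlds. By induction over the operations,
$$R_h^1-R_h^0=\sum_tc_{h,t}E_t,\qquad c_{h,t}\ge0,\qquad\sum_hc_{h,t}=1$$
for all steps $t$ so far. Indeed, a carry or a merge only transfers weight to a higher level.

When a period of level $h$ starts, all levels up to $h$ are zero. These levels therefore hold weight only from steps in that period. The coefficients $c_{h,t}$ and $c_{h,t}+\theta\sum_{g<h}c_{g,t}$ lie in $[0,1]$, which proves the first two claims.

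For the last claim, let $F_{\mathcal P}$ attain the maximum that defines $\mu_{\mathcal P}$. The periods are disjoint, so (1) gives $\|\sum_{\mathcal P}\pm F_{\mathcal P}\|^2\le1$ for all signs. Average over the signs. ∎

**Loss of one sketch.** Apply Lemma 6 to the two differences in Lemma 9, treating any other tracker as part of the generator. Except with probability $\delta/2$, all readings are good for these differences.

At a good reading in period $\mathcal P$, the vector $SR_h$ differs between the worlds by at most $2\mu_{\mathcal P}$. The merge statistic differs by at most $2(1+\zeta)\mu_{\mathcal P}$. By the calculation in (3), the push statistic differs by at most $(1+6\xi)\mu_{\mathcal P}$. Both of these bounds are at most $3\mu_{\mathcal P}$.

Given $\omega$, different sketches use independent noise. The density of a transcript is therefore a product with one factor per sketch. Let $\ell_j$ be the logarithm of the ratio of the $j$th factor in world $b$ to that in world $1-b$. Put $e_j=9\mu_{\mathcal P}/\rho$, where $\mathcal P$ is the period of sketch $j$.

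For a monitor whose readings are good, we have $|\ell_j|\le e_j$. This is the sparse vector argument. Increase $w_0$ by $3\mu_{\mathcal P}$ and, if the monitor fires, increase its last $w$ by $6\mu_{\mathcal P}$. This maps noise that yields the given answers in one world to noise that yields them in the other. It changes the density by a factor of at most $\exp(9\mu_{\mathcal P}/\rho)$.

For a release, $\ell_j$ is conditionally $\mathcal N(v_j/2,v_j)$, where $v_j=\|S(R_h^1-R_h^0)\|^2/\rho^2$. If the reading is good, then $v_j\le e_j^2$.

**Composition.** The monitors are interleaved, and the $e_j$ depend on the transcript, so we compose directly. Put $\lambda=2\ln(2/\delta)/\varepsilon\ge1$. Reveal the readings one at a time, and consider
$$\Psi=\prod_{\text{monitors }j}\big(1+\lambda(1-e^{-\ell_j})\big)\prod_{\text{releases }j}\exp\Big(\lambda\ell_j-\frac{\lambda(\lambda+1)}2v_j\Big).$$
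The losses here refer to the transcript so far, and unread sketches contribute $1$. Stop just before the first bad reading. Whether the next reading is bad is determined by $\omega$ and the past.

A reading changes only one factor of $\Psi$. For a monitor, it multiplies $e^{-\ell_j}$ by a conditional likelihood ratio, which has mean one. For a release, the new factor has mean one by the Gaussian moment generating function. Thus $\Psi$ is a martingale with mean one.

Until we stop, every monitor has $\lambda|\ell_j|\le9\lambda/\rho\le1/4$, so $\Psi$ is positive. We use $|1-e^{-x}-x|\le x^2$ and $\ln(1+x)\ge x-x^2$, both valid for $|x|\le1/2$. They give
$$\ln\big(1+\lambda(1-e^{-\ell_j})\big)\ge\lambda\ell_j-3\lambda^2\ell_j^2.$$
If no reading is bad, it follows that $\ln\Psi\ge\lambda\sum_j\ell_j-3\lambda^2\sum_je_j^2$ at the end of the run.

By Lemma 9, each tracker contributes at most $81\cdot3HL/\rho^2$ to $\sum_je_j^2$. With two trackers, this sum is at most $\varepsilon^2/(12\ln(2/\delta))$. By Markov's inequality, $\Psi\le2/\delta$ except with probability $\delta/2$. So, with probability at least $1-\delta$,
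$$\sum_j\ell_j\le\frac{\ln(2/\delta)}\lambda+3\lambda\sum_je_j^2\le\varepsilon.$$
The left side is the log-likelihood ratio of $\omega$ and the transcript together. Hence $\Pr_b[\mathcal O]\le e^\varepsilon\Pr_{1-b}[\mathcal O]+\delta$ for every event $\mathcal O$ about them. ∎

## 4 Private Low-rank Factorization of Adaptive Streams

To *move* a tracker to $A_\tau-M$ is to perform one step that makes this matrix its sum. If its sum was $A_{\tau-1}-M'$, the batch is $U_\tau+M'-M$. If its sum was $A_\tau-M'$, the batch is $M'-M$. The sketches of $U_\tau$ are accumulated as the updates arrive, and $M,M'$ are stored in factored form.

> **Initialization.** Use the *refined* variant if $N\ge k/\alpha^4$, with $K=\lceil200k/\alpha\rceil$. Otherwise use the *basic* variant, with $K=\lceil400k/\alpha^2\rceil$.
>
> Start a snapshot tracker with $\eta=1/(24\sqrt K)$ and $\mathcal Y=\{uv^{\mathsf T}\}$, where $u$ and $v$ range over $\frac14$-nets of the unit spheres. In the refined variant, also start a projection tracker with $\eta=\alpha/56$ and $d=4K^2$.
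>
> **Computing the factorization in round $\tau$.**
>
> 1. Set $M=0$ and repeat the following $I=\lceil\log_2\Gamma\rceil+1$ times. Move the snapshot tracker to $A_\tau-M$ and obtain $\widehat X$. Replace $M$ by the output of Fact 3 on $M+\widehat X$.
> 2. In the basic variant, output the SVD of $[M]_k$.
> 3. In the refined variant, let $Q$ and $P$ be orthonormal bases of the column and row spaces of $M$. Let $\mathcal V$ be the space of all matrices $QCP^{\mathsf T}$. Move the projection tracker to $A_\tau-M$ with subspace $\mathcal V$, and obtain $Z$. Output the SVD of $[M+Z]_k$.
>
> If a tracker halts, output zero from then on.

**Figure 2:** Adaptive-Private-LRF.

Take $H=\lceil\log_2(TI+1)\rceil$. Give each tracker failure probability $\beta/3$, and each call to Fact 3 failure probability $\beta/(3TI)$. Let $\Gamma'$ be a sufficiently large fixed power of $NT\Gamma/(\alpha\beta\varepsilon\delta)$.

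**Theorem 10.** Adaptive-Private-LRF has the following properties.

1. It solves Problem 1 with $\gamma=\widetilde O(\sqrt{kN}/\varepsilon)$.
2. It is $(\varepsilon,\delta)$-private in the sense of Definition 1.
3. It uses $\widetilde O(Nk/\alpha+k^2/\alpha^6)$ words.
4. Each entry update and each output takes polynomial time. With the sketch of Appendix A, an entry update takes $\widetilde O(k^2/\alpha^6)$ time.

Part 2 follows from Part 2 of Theorem 5. The matrices $M$, the subspaces and the outputs are all computed from transcripts and independent coins.

For Part 3, the nets can be chosen with $|\mathcal Y|\le9^N$, and the algorithm never stores them. The snapshot tracker and the factored matrices use $\widetilde O(NK)$ words. The projection tracker uses $\widetilde O(K^2/\alpha^4)=\widetilde O(k^2/\alpha^6)$ words. In the basic variant, $NK=O(k^2/\alpha^6)$ because $N<k/\alpha^4$.

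For Part 4, any entry of $\widehat X$ can be computed in polynomial time from the stored data. This is the access that Fact 3 requires.

### 4.1 Proof of Part 1 of Theorem 10

Assume that both trackers and all calls to Fact 3 succeed. Fix a round, and write $A=A_\tau$ and $\Delta=\|A-[A]_k\|$.

The standard net inequality gives $\|\cdot\|_2\le2\|\cdot\|_{\mathcal Y}$. So, as long as the norm bound $\Gamma'$ is respected,
$$\|\widehat X-X\|_2\le\frac{\|X\|}{12\sqrt K}+\nu,\qquad\text{where }1\le\nu=\widetilde O(\sqrt N/\varepsilon).\tag{4}$$

**Lemma 11.** The norm bound is respected. At the end of Step 1,
$$\|A-M\|\le14(\Delta+\sqrt K\nu)\qquad\text{and}\qquad\|A-M\|_2\le7(\Delta/\sqrt K+\nu).$$

*Proof.* Consider an iteration that replaces $M$ by $M'$. Let $x=\|A-M\|$ and $Y=M+\widehat X$, so that $Y-A=\widehat X-X$. Since $K\ge2k$, we have $\sigma_{K+1}(A)\le\Delta\sqrt{2/K}$. Fact 3, Weyl's inequality and (4) give
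$$\|A-M'\|_2\le2\sigma_{K+1}(A)+3\|Y-A\|_2\le\frac{3\Delta+x/4}{\sqrt K}+3\nu.\tag{5}$$
Because $M'$ has rank at most $2K$, we have $\sigma_{3K+j}(A-M')\le\sigma_{K+j}(A)$ for $j\ge1$. Hence
$$\|A-M'\|\le\sqrt{3K}\,\|A-M'\|_2+\Delta\le\frac x2+7\Delta+6\sqrt K\nu.$$
After $i$ iterations, the residual is therefore at most $2^{-i}\Gamma+14\Delta+12\sqrt K\nu$.

This is at most $15\Gamma+12\sqrt K\nu$, which is at most $\Gamma'$ because $\nu$ depends only polylogarithmically on $\Gamma'$. So the norm bound holds for both trackers, by induction over iterations and rounds.

For $i\ge I-1$, the residual is at most $14\Delta+13\sqrt K\nu$. This proves the first inequality. Substituting it in (5) for the last iteration proves the second. ∎

**The basic variant.** A difference of two matrices of rank at most $k$ has rank at most $2k$. So Lemma 4 applies with $u=\sqrt{2k}\,\|A-M\|_2$, and
$$\|A-[M]_k\|\le\big(1+20\sqrt{k/K}\big)\Delta+20\sqrt k\,\nu\le(1+\alpha)\Delta+20\sqrt k\,\nu.\tag{6}$$

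**The refined variant.** Let $\mathcal K$ be the set of matrices in $\mathcal V$ of rank at most $k$. Restricting to $\mathcal K$ costs only the square of the spectral error, which is why $K=O(k/\alpha)$ suffices.

**Lemma 12.** $\operatorname{dist}(A,\mathcal K)^2\le\Delta^2+2k\|A-M\|_2^2$.

*Proof.* Let $w=\|A-M\|_2$, $A'=QQ^{\mathsf T}A$ and $A''=A'PP^{\mathsf T}=\Pi_{\mathcal V}A$. Then
$$A-A'=(\mathbb I-QQ^{\mathsf T})(A-M),\qquad A'-A''=QQ^{\mathsf T}(A-M)(\mathbb I-PP^{\mathsf T}).$$
Both have spectral norm at most $w$. By orthogonality,
$$A^{\mathsf T}A\preceq A'^{\mathsf T}A'+w^2\mathbb I\qquad\text{and}\qquad A'A'^{\mathsf T}\preceq A''A''^{\mathsf T}+w^2\mathbb I.$$
Thus $\sigma_i(A'')^2\ge\sigma_i(A)^2-2w^2$ for every $i$. The matrix $[A'']_k$ lies in $\mathcal K$, and
$$\|A-[A'']_k\|^2=\|A\|^2-\sum_{i\le k}\sigma_i(A'')^2\le\Delta^2+2kw^2.\qquad∎$$

By Lemmas 11 and 12,
$$\operatorname{dist}(A,\mathcal K)\le\sqrt{(1+196k/K)\Delta^2+196k\nu^2}\le(1+\alpha/2)\Delta+14\sqrt k\,\nu.$$
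By Theorem 5 and Lemma 11,
$$u:=\|Z-\Pi_{\mathcal V}(A-M)\|\le\frac\alpha4(\Delta+\sqrt K\nu)+\widetilde O\Big(\frac K{\alpha\varepsilon}\Big).$$
Since $M+Z\in\mathcal V$, the output $B=[M+Z]_k$ is a nearest point to $M+Z$ in $\mathcal K$. Also, $|\langle M+Z-A,F\rangle|\le u\|F\|$ for every $F\in\mathcal V$. Lemma 4 and $\alpha\sqrt K=O(\sqrt k)$ now give
$$\|A-B\|\le(1+\alpha)\Delta+O(\sqrt k\,\nu)+\widetilde O\Big(\frac{k}{\alpha^2\varepsilon}\Big).$$
This variant is used only when $N\ge k/\alpha^4$, and then $k/\alpha^2\le\sqrt{kN}$. This completes the proof of Theorem 10. ∎

## 5 Private Fitting of Arbitrary Families

Call a finite family $\mathcal K\subset\mathbb R^{m\times n}$ *succinctly indexed* if any entry of its $i$th member can be computed from $i$ using $\widetilde O(\log|\mathcal K|)$ words.

**Theorem 13.** Let $\mathcal K$ be succinctly indexed, with at least two members, all of norm at most $\Gamma$. There is an $(\varepsilon,\delta)$-private algorithm that uses $\widetilde O(\log|\mathcal K|/\alpha^2)$ words and outputs $B_\tau\in\mathcal K$ in every round. For every generator that keeps $\|A_\tau\|\le\Gamma$, with probability at least $1-\beta$,
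$$\|A_\tau-B_\tau\|\le(1+\alpha)\operatorname{dist}(A_\tau,\mathcal K)+\widetilde O\big(\sqrt{\log|\mathcal K|}/\varepsilon\big)\qquad\text{for all }\tau.$$
Computing an output takes $O(\log\Gamma)$ enumerations of $\mathcal K$.

*Proof.* Use a snapshot tracker with $\eta=\alpha/4$ and $\Gamma'=2\Gamma$. Let $\mathcal Y$ consist of the normalized differences of distinct members of $\mathcal K$. The additive error of the tracker is $\nu=\widetilde O(\sqrt{\log|\mathcal K|}/\varepsilon)$.

Run Step 1 of Figure 2, but replace $M$ by a nearest point of $\mathcal K$ to $M+\widehat X$. Output the last $M$. Privacy and space follow from Theorem 5, and the tracked matrix always has norm at most $2\Gamma$.

By Lemma 4, an iteration replaces the residual $x=\|A_\tau-M\|$ by at most $\operatorname{dist}(A_\tau,\mathcal K)+\alpha x/2+2\nu$. After $I$ iterations, the residual is at most
$$1+\frac{\operatorname{dist}(A_\tau,\mathcal K)+2\nu}{1-\alpha/2}\le(1+\alpha)\operatorname{dist}(A_\tau,\mathcal K)+4\nu+1.\qquad∎$$

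Suppose the parameters of a model lie on a grid of polynomial size. Then $\log|\mathcal K|=\widetilde O(kN)$ for nonnegative rank-$k$ factorizations and for $k$-means clusterings with their assignments. For matrices with $s$ nonzero entries, $\log|\mathcal K|=\widetilde O(s)$.

## 6 Low-rank Factorization With Pure Differential Privacy

**Theorem 14.** Restrict Definition 1 to adversaries for which $E_\tau\ne0$ in at most one, adaptively chosen, round. There is a polynomial-time $(\varepsilon,0)$-private algorithm for Problem 1 with $\gamma=\widetilde O(kN/(\alpha\varepsilon))$ that uses $\widetilde O(Nk/\alpha^2)$ words.

*Proof.* Use the basic variant for all $N$, with failure probability $\beta/2$ and with $\eta$ divided by $4$. Omit $\delta$ from the definition of $\Gamma'$. Put
$$\varepsilon_0=\frac{\varepsilon}{4HL},\qquad\pi=\frac{\beta}{10J},\qquad p=\frac{\varepsilon_0\pi}{100J^2},\qquad K'=\lceil\xi^{-2}\rceil.$$
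Let $G$ be a sufficiently large fixed power of $\Gamma'$. Let $\mathcal Q$ be the set of pairs of factors, of sizes $m\times2K'$ and $2K'\times n$, whose entries are multiples of $1/G$ in $[-G,G]$. Then $\ln|\mathcal Q|=\widetilde O(NK)$. Put $\delta_0=\varepsilon_0\pi/(2|\mathcal Q|)$.

We change the tracker in three ways.

1. Each release uses enough rows and independence to be both a $(\xi,p/|\mathcal Y|)$-sketch and a $(1/2,\delta_0)$-sketch. This takes $\widetilde O(NK)$ words. We set $\rho=9\sqrt{\ln(2/\delta_0)}/\varepsilon_0$, and define $\varphi$ and $\nu_0$ from $\rho$ as before.
2. A release applies Fact 3 to $S^*z$, with rank parameter $K'$ and failure probability $p$. It rounds and clips the factors to an element of $\mathcal Q$. Only this element enters the transcript, and its product is $\widehat R_h$.
3. Each sketch is independently *blind* with probability $\pi$. A blind release returns a uniform element of $\mathcal Q$. A blind monitor fires at a reading whose index is uniform in $\{1,\dots,J+1\}$.

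The space and time bounds follow as in Theorem 10.

**Privacy.** Fix the adversary's coins, the coins of Figure 2 outside the tracker, and a transcript. These determine the inputs to every reading in both worlds. This time we do not condition on the sketching matrices. The probability of the transcript is still a product with one factor per sketch.

By Lemma 9, the factors agree in the two worlds except in at most one period per level. So at most $2HL$ factors differ.

Write such a factor in world $b$ as $P_b=(1-\pi)q_b+\pi u$. Here $u$ is the probability of the given answers when the sketch is blind, and $q_b$ is their probability otherwise.

- For a monitor, $u\ge1/(J+1)$. Its readings are good for the two differences except with probability $2Jp$. The sparse vector argument gives $q_b\le e^{\varepsilon_0}q_{1-b}+2Jp$.
- For a release, $u=1/|\mathcal Q|$. The sketched difference has norm at most $2$ except with probability $\delta_0$. Gaussian noise of deviation greater than $2\sqrt{2\ln(1.25/\delta_0)}/\varepsilon_0$ makes such a difference $(\varepsilon_0,\delta_0)$-indistinguishable [7, Theorem A.1]. Hence $q_b\le e^{\varepsilon_0}q_{1-b}+2\delta_0$.

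In both cases the additive term is at most $\varepsilon_0\pi u\le\varepsilon_0P_{1-b}$. Therefore
$$P_b\le(e^{\varepsilon_0}+\varepsilon_0)P_{1-b}\le e^{2\varepsilon_0}P_{1-b}.$$
The probabilities of the whole transcript differ by a factor of at most $e^{4HL\varepsilon_0}=e^\varepsilon$.

**Accuracy.** Except with probability $J(\pi+p)\le\beta/2$, no sketch is blind and all the new calls to Fact 3 succeed. Section 3.1 applies with the new $\rho$ and $p$, and gives $\|S^*z-R_h\|_2\le2\xi\|R_h\|+2\nu_0$.

On this event the factors are polynomially bounded, with one of them orthonormal. So for large $G$ no clipping occurs, and rounding changes their product by at most $1$. Since $\sigma_{K'+1}(R_h)\le\xi\|R_h\|$, the argument for (5) gives
$$\|\widehat R_h-R_h\|_2\le8\xi\|R_h\|+6\nu_0+1.$$
By Lemma 8 and the smaller $\eta$, inequality (4) holds with $\nu=\widetilde O(\rho\sqrt N)=\widetilde O(N\sqrt K/\varepsilon)$. Lemma 11 and (6) then give additive error $20\sqrt k\,\nu=\widetilde O(kN/(\alpha\varepsilon))$. ∎

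## 7 Lower Bounds

The arguments in this section are known. They apply already to a single round.

**Additive error.** Let $\beta\le1/20$ and $\Gamma\ge6kN/\varepsilon$, and assume $r:=k\max\{m,n\}\ge2$. The matrices supported on $k$ fixed rows, or on $k$ fixed columns, give an $r$-dimensional space on which the rank-$k$ residual vanishes.

For $\delta\le\varepsilon/100$, use the reconstruction argument of [12]. Draw the input uniformly from $\{0,a\}^r$, where $a=\lceil1/\varepsilon\rceil$. By group privacy, any guess of a given coordinate is wrong with probability at least $(1-ae^2\delta)/(1+e^2)\ge1/10$. Rounding a successful output makes at most $4\gamma^2/a^2$ mistakes. Hence $r/10\le4\gamma^2/a^2+r/20$, and $\gamma=\Omega(\sqrt{kN}/\varepsilon)$.

For $\delta=0$, use the packing argument of [13]. We may assume $\gamma\le kN/\varepsilon$. The ball of radius $6\gamma$ contains $2^r$ points at mutual distance at least $3\gamma$. Comparing each with the zero input gives $2^r\cdot\frac{19}{20}e^{-\varepsilon\lceil6\gamma\rceil}\le1$. Hence $\gamma=\Omega(kN/\varepsilon)$.

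Up to polylogarithmic factors, these bounds match Theorem 10 for every $\alpha$, and Theorem 14 for constant $\alpha$.

**Space.** When $k/\alpha$ is at most a small constant times $\min\{m,n\}$, one-pass rank-$k$ approximation needs $\Omega(Nk/\alpha)$ words [4]. This remains true with additive error $O(m+n)$ [23, Theorem 41]. Scaling the input by $\gamma$ reduces additive error $\gamma$ to $1$, so the bound applies here when $\Gamma$ is a sufficiently large polynomial. As in those works, the comparison treats one stored number as one word.

Theorem 10 matches this bound up to polylogarithmic factors when $N\ge k/\alpha^5$. We do not know whether the term $k^2/\alpha^6$ can be removed for smaller $N$.

## A Improving the Update Time

Theorem 10 uses only two properties of a snapshot release. For each fixed $X$, each must hold with probability at least $1-2p$:

- $\|SX\|\le2\|X\|$;
- from $SX+\mathbf g$, one can estimate $X$ within $2\xi\|X\|+\widetilde O(\rho\sqrt N)$ in spectral norm.

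We obtain both from a variant of Pagh's sketch [20] that changes only $\widetilde O(\xi^{-2})$ counters per entry update.

Pad $X$ with zeros to size $N\times N$. For independent uniform $a,b\in\{\pm1\}^N$, define $c(X)\in\mathbb R^N$ by
$$c(X)_r=\sum_{i-j\equiv r\ (\mathrm{mod}\ N)}a_ib_jX_{ij},\qquad\text{and let}\qquad F=\max_{z^N=1}\Big|\sum_{i,j}a_ib_jz^{i-j}X_{ij}\Big|.$$
Up to signs on its rows and columns, $c^*c(X)$ is circulant, so $\|c^*c(X)\|_2=F$. Parseval's identity gives $\|c(X)\|\le F$.

Let $q=\lceil\ln(2N/p)\rceil$. A polynomial of degree two in random signs has $L^q$ norm at most $q-1$ times its $L^2$ norm [19, Theorem 9.21]. Applying this to real and imaginary parts gives $\|F\|_{L^q}\le N^{1/q}q\|X\|\le eq\|X\|$.

Take $t$ independent copies, and put $C=t^{-1/2}(c_1,\dots,c_t)$ and $S=C/(e^2q)$. By Minkowski's inequality, $\|CX\|$ has $L^q$ norm at most $eq\|X\|$. Markov's inequality gives $\|SX\|\le\|X\|$ except with probability $e^{-q}\le p$. This is the first property.

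The estimate is $e^2q\,C^*(SX+\mathbf g)=C^*CX+e^2q\,C^*\mathbf g$. For fixed $N\times N$ matrices $G_i$, and independent signs or standard Gaussians $s_i$, we have [22, Theorem 1.5]
$$\Pr\Big[\Big\|\sum_is_iG_i\Big\|_2\ge y\Big]\le2N\exp\Big(-\frac{y^2}{2\sum_i\|G_i\|_2^2}\Big).\tag{7}$$

Since $\mathbb E\,c^*c(X)=X$, symmetrization and (7) show that $\|C^*CX-X\|_2$ has $L^q$ norm $O(\sqrt{q/t})\,\|F\|_{L^q}$. For a suitable $t=O(q^3/\xi^2)$, this error is at most $\xi\|X\|$ except with probability $p$.

The matrix $C^*\mathbf g$ is a Gaussian series of $tN$ signed permutation matrices, each scaled by $\rho/\sqrt t$. By (7), its spectral norm is at most $\rho\sqrt{2Nq}$ except with probability $p$. This proves the second property.

The sketch and its signs occupy $O(tN)=\widetilde O(NK)$ words. An entry update now costs $\widetilde O(K)$ time in the snapshot tracker and $\widetilde O(k^2/\alpha^6)$ time in the projection tracker. This proves the update bound in Theorem 10.
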